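# Economic lot-sizing problem with remanufacturing option: A short proof for a polynomial special case

Claude

*Autonomous unpublished manuscript*

**Abstract** In single item lot-sizing with remanufacturing, the demands of $T$ periods are met from new production and from a known stream of returned products. Suppose that costs are time invariant, that each of the two processes has a fixed plus linear cost, and that inventory costs are linear, with returns at least as expensive to hold as serviceable items. Arulselvan, Akartunalı and van den Heuvel showed that this case can be solved in $O(T^6)$ time. We give a short, self-contained proof, which replaces their subplan decomposition and nested dynamic programs by one shortest path computation. Under the same assumptions, a standard implementation of this computation takes $O(T^4)$ time.

**Keywords** Lot-sizing; Remanufacturing; Shortest paths; Polynomial algorithms

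## 1 Introduction

A lot-sizing problem asks when and how much to produce in order to meet known demands over a finite horizon. Large lots save set-up costs, while small lots save inventory costs. Remanufacturing adds a second source of supply: used products come back from customers and can be restored to the quality of new ones. The planner then manages two stocks, one of returns and one of serviceable items. The second source is limited, and what it can deliver in a period depends on what was drawn from it earlier.

Wagner and Whitin [11] solved the problem without returns by dynamic programming. Golany et al. [3] studied the remanufacturing option and solved the case of linear costs as a flow problem. Teunter et al. [9] gave a polynomial algorithm for time invariant costs with a joint set-up. With separate set-ups, the problem is NP-hard even for time invariant costs [10]; see [7] for formulations and [4] for structural properties and heuristics. Arulselvan, Akartunalı and van den Heuvel [1] showed that the general problem has no FPTAS unless P=NP. Their main result, and our subject, is an $O(T^6)$ algorithm for time invariant, fixed plus linear production costs and linear inventory costs, when returns are at least as expensive to hold as serviceables [1, Theorem 2].

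The proof in [1] is the only earlier one that we know. It uses three structural lemmas to cut a plan into subplans indexed by four periods. An outer recursion joins the subplans, a separate shortest path problem prices each of them, and the last remanufacturing lot requires additional cases. We avoid this decomposition. Once the remanufacturing periods are fixed, the returns can be treated as ordinary production capacities. The partial sums of these capacities are always cumulative returns. It follows that, in some optimal plan, cumulative production minus cumulative capacity stays in an explicit set of $O(T^2)$ numbers, which does not depend on the periods chosen. With this difference as a state, one network with one arc rule solves the whole problem.

Several ingredients are known. Our Lemma 1 is a closed form of the idea of remanufacturing early in [1, Lemma 1]. The perturbation in Lemma 2 is the extreme point argument of Florian and Klein [2]. Dynamic programming over candidate cumulative production levels goes back to Kırca [5]. It was recently developed further by Mehiri et al. [6], who also evaluate such a recursion in time linear in the number of states. In those models the capacities are part of the input. Here they depend on the set-up decisions, and the point is that one small state set serves all of the exponentially many capacity profiles.

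Section 2 states the model. Sections 3.1 and 3.2 contain the complete proof of the $O(T^6)$ bound, and Section 3.3 improves it to $O(T^4)$. Section 4 concludes.

## 2 Problem description

An instance of the economic lot-sizing problem with remanufacturing option (ELSR) has a demand $D_t\ge 0$ and a number of returns $R_t\ge 0$ for each $t\in[T]:=\{1,\dots,T\}$. A *plan* $(x,y)$ manufactures $x_t\ge0$ items and remanufactures $y_t\ge 0$ items in period $t$. We write $\mathcal D_t,\mathcal R_t,X_t,Y_t$ for the sums of $D,R,x,y$ over periods $1,\dots,t$. These sums are zero for $t=0$. A plan is *feasible* if its return and serviceable inventories,

$$p_t:=\mathcal R_t-Y_t,\qquad q_t:=X_t+Y_t-\mathcal D_t,$$

are nonnegative for all $t\in[T]$. Stock of either kind may remain at the end. We seek a feasible plan that minimizes

$$\sum_{t=1}^T\bigl(f^m(x_t)+f^r(y_t)+h^mq_t+h^rp_t\bigr).\tag{ELSR}$$

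For $k\in\{m,r\}$, we have $f^k(0)=0$ and $f^k(u)=K^k+l^ku$ for $u>0$. All the constants $K^k,l^k,h^k$ are nonnegative. This is the time invariant model of [1] with its binary set-up variables eliminated. Running times count arithmetic operations and comparisons.

Substituting for $p_t$ and $q_t$ shows that the cost of a plan is a constant plus $\sum_t c_t(x_t,y_t)$, where

$$c_t(x,y):=f^m(x)+f^r(y)+(T-t+1)\bigl(h^mx+(h^m-h^r)y\bigr).\tag{1}$$

We use one textbook fact [8, Section 32].

**(V)** *A concave function that is bounded below on a nonempty polyhedron in $\mathbb R^n_{\ge0}$ attains its minimum over that polyhedron at a vertex.*

Indeed, every point of the polyhedron lies on a ray, or is a point, starting in the convex hull of the vertices, and such a function cannot decrease along a ray contained in the polyhedron. Our objective is concave and nonnegative on the polyhedron of feasible plans, which contains $(x,y)=(D,0)$. In particular, an optimal plan exists.

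## 3 Dynamic program for the special case: Returns are at least as expensive to hold as serviceables

From now on we assume $h^r\ge h^m$.

### 3.1 Structure of an optimal solution

We first replace the return inventory by capacities.

**Definition 1** Let $S\subseteq[T]$. For $0\le t\le T$, let $i_t$ be the largest element of $S\cup\{0\}$ that does not exceed $t$. The *capacity* of period $t\in[T]$ is $C_t:=\mathcal R_{i_t}-\mathcal R_{i_{t-1}}$. Let $P(S)$ be the polyhedron of plans satisfying

$$x_t\ge0,\qquad 0\le y_t\le C_t,\qquad q_t\ge 0\qquad(t\in[T]).$$

Thus $C_t=0$ outside $S$, and a period of $S$ may use the returns that have arrived since the previous period of $S$. Every plan in $P(S)$ is feasible, since $Y_t\le C_1+\dots+C_t=\mathcal R_{i_t}\le\mathcal R_t$.

**Lemma 1** *If $(x,y)$ is an optimal plan and $S=\{t:y_t>0\}$, then $P(S)$ contains an optimal plan.*

*Proof.* Keep $x$, and define $y'$ by its partial sums

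$$Y'_t:=\min\{\mathcal R_{i_t},\,Y_T\}.$$

Truncating a nondecreasing sequence does not enlarge its increments, so $0\le y'_t\le C_t$. Since $Y_t=Y_{i_t}\le\mathcal R_{i_t}$ and $Y_t\le Y_T$, we have $Y'_t\ge Y_t$, with equality at $t=T$. No serviceable inventory decreases, so $(x,y')\in P(S)$. This plan remanufactures the same total and needs no new set-up. Its inventory cost differs from the old one by $(h^m-h^r)\sum_t(Y'_t-Y_t)\le0$. Hence it is optimal. $\square$

For a plan in $P(S)$, the *offset* at time $t$ is its cumulative production minus its cumulative capacity, $z_t:=X_t+Y_t-\mathcal R_{i_t}$. Then

$$z_0=0,\qquad z_t-z_{t-1}=x_t-(C_t-y_t),\qquad q_t=z_t-(\mathcal D_t-\mathcal R_{i_t}).\tag{2}$$

Write $u^+:=\max\{u,0\}$, and define the set

$$G:=\{\mathcal D_s-\mathcal R_j:\ 0\le j\le s\le T\}.$$

**Lemma 2** *There are a set $S$ and an optimal plan in $P(S)$ such that, for every $t\in[T]$, we have $z_t\in G$ and*

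$$x_t=(z_t-z_{t-1})^+,\qquad y_t=C_t-(z_{t-1}-z_t)^+.\tag{3}$$

*Proof.* Take an optimal plan with the fewest remanufacturing periods, and let $S$ be the set of these periods. By Lemma 1 and (V), some vertex $(x,y)$ of $P(S)$ is an optimal plan. It has $y_t=0$ outside $S$, so minimality gives $y_t>0$ for all $t\in S$.

Call $x_t$ *free* if $x_t>0$, and call $y_t$ *free* if $y_t<C_t$. In the latter case $t\in S$, so $y_t>0$. A free variable therefore lies strictly between its bounds. We will use twice that a vertex cannot be moved in two opposite directions within $P(S)$.

If $x_t$ and $y_t$ were both free, we could add $\varepsilon$ to one and subtract it from the other, for small $\varepsilon$ of either sign, without changing $q$. So at least one of the nonnegative numbers $x_t$ and $C_t-y_t$ is zero. Together with (2), this gives (3).

Now suppose that $z_t\notin G$. Let $\{a,\dots,b\}$ be the maximal interval containing $t$ on which the offset is constant. Then $a\ge1$, because $z_0=0\in G$. By (2), $q_a,\dots,q_b$ are all nonzero, hence positive. The offset changes in period $a$, so by (2) that period has a free variable. The same holds for period $b+1$ if $b<T$. Add $\varepsilon$ to the first variable and, if $b<T$, subtract $\varepsilon$ from the second. This adds $\varepsilon$ to $q_a,\dots,q_b$ and changes no other serviceable inventory. The plan stays in $P(S)$ for small $\varepsilon$ of either sign, a contradiction. $\square$

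### 3.2 Shortest path algorithm

By (3), the plan of Lemma 2 is determined by the pairs $(i_t,z_t)$, so we use these pairs as states. Form a network with layers $t=0,\dots,T$ and nodes

$$(t,i,z),\qquad 0\le i\le t,\quad z\in G,\quad z\ge\mathcal D_t-\mathcal R_i.$$

For nodes $(t-1,j,w)$ and $(t,i,z)$ with $i\in\{j,t\}$, put

$$x:=(z-w)^+,\qquad y:=\mathcal R_i-\mathcal R_j-(w-z)^+.\tag{4}$$

If $y\ge0$, draw an arc from the first node to the second, with label $(x,y)$ and length $c_t(x,y)$.

**Theorem 1** ([1, Theorem 2]) *ELSR with the time invariant costs of Section 2 and $h^r\ge h^m$ can be solved in $O(T^6)$ time.*

*Proof.* Consider a path with nodes $(t,i_t,z_t)$ from $(0,0,0)$ to layer $T$. Its indices $i_t$ are those of Definition 1 for $S=\{t\in[T]:i_t=t\}$. By (4), its labels satisfy $x_t\ge0$, $0\le y_t\le C_t$ and $x_t+y_t=C_t+z_t-z_{t-1}$. Summing the last identity gives $q_t=z_t+\mathcal R_{i_t}-\mathcal D_t\ge0$. The labels therefore form a plan in $P(S)$, which is feasible. By (1), its cost is the length of the path plus a constant that is the same for all paths.

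Conversely, (2) and (3) show that the optimal plan of Lemma 2 is the label sequence of such a path. Hence the labels of a shortest path from $(0,0,0)$ to layer $T$ form an optimal plan.

Since $|G|\le(T+1)^2$, there are $O(T^4)$ nodes, each with at most $2|G|$ candidate successors. Each arc is tested and priced in constant time. The network is acyclic, so processing its layers in order finds a shortest path in $O(T^6)$ time, whatever the signs of the lengths. $\square$

### 3.3 Faster computation of the shortest path

The proof of the result of [1] is now complete. We can save a further factor of $T^2$ by not examining the arcs one at a time.

**Theorem 2** *Under the assumptions of Theorem 1, ELSR can be solved in $O(T^4)$ time.*

*Proof.* Sort $G$ once. Let $F_t(i,z)$ be the distance from $(0,0,0)$ to $(t,i,z)$, taken to be $+\infty$ if this node is absent or unreachable. There are $O(T^2)$ triples $(t,j,i)$ with $0\le j<t\le T$ and $i\in\{j,t\}$. Fix one, and put $C:=\mathcal R_i-\mathcal R_j$. It suffices to compute, for all $z\in G$ together and in $O(|G|)$ time,

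$$\min_{w\in G,\ w\le z+C}\Bigl\{F_{t-1}(j,w)+c_t\bigl((z-w)^+,\ C-(w-z)^+\bigr)\Bigr\}.$$

Cover the admissible values of $w$ by the four ranges

$$w<z,\qquad w=z,\qquad z<w<z+C,\qquad w=z+C.$$

Within each range the same set-ups are paid. The arc length is thus $\alpha+\beta(z-w)$, with $\alpha$ and $\beta$ independent of $z$ and $w$. For each range, it remains to minimize the key $F_{t-1}(j,w)-\beta w$ over a window of $G$ whose two ends move right as $z$ increases.

This is the standard sliding window minimum problem. Keep a queue of candidates in increasing order of $w$. When an element enters the window, delete from the back all elements whose keys are at least as large as its key, and append it. Delete elements from the front as they leave the window. The front is then a minimizer whenever the window is nonempty. Each element is inserted and deleted at most once, so the sweep takes $O(|G|)$ time. Storing the minimizers allows us to recover the path. $\square$

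**Remark 1** Both theorems remain true for nonnegative time dependent parameters $K^k_t,l^k_t,h^k_t$, provided that $l^r_t+h^m_t\le l^r_{t+1}+h^r_t$ for all $t<T$. In Lemma 1, summation by parts bounds the change in cost by

$$\sum_{t<T}\bigl(l^r_t-l^r_{t+1}+h^m_t-h^r_t\bigr)(Y'_t-Y_t)\le0.$$

In (1), use the production costs of period $t$ and replace $(T-t+1)h^k$ by $\sum_{s=t}^T h^k_s$. Nothing else changes.

## 4 Conclusion and open problems

For time invariant, fixed plus linear production costs and linear inventory costs with $h^r\ge h^m$, we reduced ELSR to a single shortest path problem, using one truncation and one vertex argument. This gives the $O(T^6)$ bound of [1] directly, and $O(T^4)$ with sliding window minima. Lemma 1 needs the variable remanufacturing cost to be linear, so our argument does not settle the case of general concave costs raised in [1]. We also do not know whether the exponent 4 can be lowered.
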